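# Influence Curve Entropy and the Number of Comparisons Needed for Cross-validated AUC Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The influence curve interval of LeDell, Petersen and van der Laan for cross-validated AUC needs no refitting. Once the predictions are available, its main cost is ordering them. We determine how far this cost can be reduced when it is measured in comparisons. Consider $n$ independent scores with continuous class distributions, and let $\delta\le 1$ be no smaller than the resolution of the sample. The least expected number of comparisons that reproduces the empirical AUC with mean squared error $\delta^2/n$ is $n(H_\delta+O(1))$, where $H_\delta$ is the Shannon entropy of the influence curve rounded to precision $\delta$. The error term is bounded by an absolute constant. The lower bound covers adaptive, randomized procedures that know the distributions, and it is attained by a procedure that does not know them. For a fixed number of folds, we obtain intervals that use $c$ comparisons per observation and are asymptotically longer than the original by a factor $1+O(4^{-c})$. When the class distributions have finite Kullback–Leibler divergences, this rate is optimal among intervals valid under local alternatives, even for a learner that always returns the same score.

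## 1 Introduction

The area under the ROC curve (AUC) records how often a score places a positive observation above a negative one. When the score is learned from data, the AUC is usually estimated by cross-validation. LeDell et al. [2012] derived the influence curve of this estimator and used it to build a confidence interval without the repeated model fitting that the bootstrap requires.

What remains is the work of comparing predictions. Sorting each validation fold takes on the order of $n\log n$ comparisons. This matters when the sample is very large, or when each comparison is a call to an expensive ranking model. Sorting also yields an exact value for a statistic whose sampling error is of order $n^{-1/2}$. We ask how many comparisons are needed for an interval of the same, or nearly the same, length.

The usual way to save comparisons is an incomplete U-statistic [Blom, 1976, Clémençon et al., 2016]. Evaluating $cn$ random pairs increases the asymptotic variance by an amount of order $1/c$. Kong and Zheng [2021] need fewer kernel evaluations because they first divide the data into homogeneous groups, but forming such groups itself takes comparisons. Xu and Tan [2026] study inference for the AUC from data that have already been binned. Chan and Pătraşcu [2010] approximate inversion counts quickly in the word RAM model.

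Entropy is known to govern several exact comparison problems. These include selecting many order statistics [Dobkin and Munro, 1981, Kaligosi et al., 2005], sorting from partial information [Kahn and Kim, 1995] and finding maxima [Afshani et al., 2017]. In those problems the answer says something about each input. Our answer is one approximate number, in which errors about individual observations can cancel, so counting possible answers gives no useful bound. We know of no earlier sharp lower bound for adaptive procedures in this setting.

Our main goal is to show that the influence curve determines the comparison cost of the AUC, as it does the variance. We first define its entropy and describe the model of computation. For independent, continuously distributed scores, we then prove a finite-sample lower bound and give an estimator that matches it within a constant number of comparisons per observation. The estimator combines familiar tools, and the lower bound is the main contribution. We next derive upper and lower bounds on the length of confidence intervals for cross-validated AUC. We close by extending the estimator to pooled repeated measures data.

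## 2 Influence curves and their entropy

This section sets out notation for one validation sample. Logarithms are to base 2, $H$ is Shannon entropy, and $C$ is an absolute constant whose value may change between occurrences.

Fix labels $y_1,\dots,y_n\in\{0,1\}$ with class sizes $n_0,n_1\ge2$, and put $\pi_y=n_y/n$. The scores $X_1,\dots,X_n$ are independent, and $X_i$ has continuous distribution function $F_{y_i}$. The empirical AUC is

$$\hat A=\frac1{n_0n_1}\sum_{i:y_i=0}\ \sum_{j:y_j=1}I(X_i<X_j),$$

and its mean is $A$. Its influence curve [LeDell et al., 2012, Theorem 2] is

$$IC(x,1)=\frac{F_0(x)-A}{\pi_1},\qquad IC(x,0)=\frac{1-F_1(x)-A}{\pi_0}.$$

Let $(X,Y)$ have $P(Y=y)=\pi_y$ and class distributions $F_0,F_1$. Within each class, the influence curve agrees up to sign and translation with

$$U=F_{1-Y}(X)/\pi_Y.$$

We define the *entropy of the influence curve at precision* $\delta$ as

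$$H_\delta=\sum_{y=0}^1\pi_y\,H\big(\lfloor U/\delta\rfloor\mid Y=y\big).$$

Translating or reflecting the grid changes the entropy by at most one bit, so the choice between $U$ and $IC$ is immaterial.

Write $D=\pi_0\,KL(F_0\|F_1)+\pi_1\,KL(F_1\|F_0)$, in bits. Then

$$\log(1/\delta)-D\ \le\ H_\delta\ \le\ \log(1+2/\delta).\tag{1}$$

For the upper bound, class $y$ has at most $1+1/(\pi_y\delta)$ cells, and we apply Jensen's inequality. For the lower bound, let $p_J$ and $q_J$ be the masses of these cells under $F_y$ and $F_{1-y}$. Then $q_J\le\delta$ and $\sum_Jp_J\log(p_J/q_J)\le KL(F_y\|F_{1-y})$. For example, two unit-variance normal distributions with means $\mu$ apart have $D=\mu^2/(2\ln2)$.

**Lemma 1.** *For real random variables $Z$ and $Z'$,*

$$H(\lfloor Z\rfloor-\lfloor Z'\rfloor)\le4+2E\log(1+|Z-Z'|).$$

*Proof.* The weights $\frac14(1+|j|)^{-2}$, $j\in\mathbb Z$, sum to less than one. For $J=\lfloor Z\rfloor-\lfloor Z'\rfloor$, Gibbs' inequality gives $H(J)\le2+2E\log(1+|J|)$. Also $1+|J|\le2(1+|Z-Z'|)$. □

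We will use the following consequence. Take a sequence of models whose class proportions have positive limits. Suppose that, in each class, the variables $U$ can be coupled so that they converge in $L^1$ after translation. Then, for fixed $\delta$, their entropies satisfy

$$\limsup_m|H_\delta^{(m)}-H_\delta|\le5.\tag{2}$$

## 3 Cross-validated AUC and comparison procedures

We now recall the target parameter and specify how computation is counted.

Let $(W_i,Y_i)$, $i=1,\dots,n$, be i.i.d. from $P_0$, with $0<P_0(Y=1)<1$. Divide the sample, independently of the data, into a fixed number $V$ of equal folds. Let $\psi_{n,v}$ be the score learned without fold $v$, and let $\hat A_v$ be its empirical AUC on that fold. The estimator and its target are

$$\hat R=\frac1V\sum_v\hat A_v,\qquad\tilde R=\frac1V\sum_vAUC(P_0,\psi_{n,v}).$$

Write $IC_\psi$ for the influence curve of a score $\psi$, computed with the population class proportions. Suppose there is a score $\psi_1$ such that, for each $v$,

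$$P_0\big(IC_{\psi_{n,v}}-IC_{\psi_1}\big)^2\to0\quad\text{in probability.}\tag{3}$$

Theorem 2 of LeDell et al. [2012] then gives

$$\sqrt n(\hat R-\tilde R)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2=P_0\,IC_{\psi_1}^2.\tag{4}$$

Their interval has asymptotic half-length $z\sigma/\sqrt n$, where $z=z_{1-\alpha/2}$.

A *comparison procedure* is given the labels and folds. It learns about the scores only through questions of the form "is $X_i<X_j$?" or "is $X_i<t$?", with $t$ any real number. It may be adaptive and randomized, it may know $F_0$ and $F_1$, and all other computation is free. We write $N$ for the number of questions and $T$ for the output. Comparison sorting, incomplete U-statistics and binning by threshold search are all of this form.

A procedure has *$r$ rounds* if it asks its questions in $r$ batches, each chosen from the answers to earlier batches. An incomplete U-statistic whose pairs are chosen in advance has one round.

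## 4 A lower bound for the AUC of a validation sample

In this section we work in the setting of Section 2. Reversing one pair changes $n\hat A$ by

$$\delta_0=\frac n{n_0n_1},$$

which we call the resolution of the sample. We measure the error of a procedure by

$$d=\Big(E\min\{n(T-\hat A)^2,1\}\Big)^{1/2}.$$

The truncation strengthens the lower bound and will be needed for confidence intervals.

**Theorem 1.** *For all continuous $F_0,F_1$, all $\delta\in[\delta_0,1]$ and every comparison procedure,*

$$\frac{EN}n\ \ge\ H_\delta-C-2\log(1+d/\delta).$$

*If the procedure has $r$ rounds, the same inequality holds with $r\log\big(1+2EN/(rn)\big)$ on the left.*

The proof has two parts. An accurate procedure must confine a typical score, given all the others, to an interval on which the influence curve is nearly constant. Confining all the scores in this way then requires many comparisons.

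### 4.1 The interval left to each score

Assume for now that the procedure is deterministic and $EN<\infty$. Apply the map $\pi_0F_0+\pi_1F_1$ to all scores and thresholds. Almost surely this changes no answer and no value of $U$. We may therefore assume that the scores lie in $(0,1)$ and have class densities with $\pi_0f_0+\pi_1f_1=1$. The density of $\mathbf X=(X_1,\dots,X_n)$ is then at most

$$\prod_i\pi_{y_i}^{-1}\le2^n.\tag{5}$$

The procedure is a binary decision tree. Let $\Lambda$ be the leaf it reaches. The answers form a prefix code for $\Lambda$, so $H(\Lambda)\le EN$. Up to null sets, the leaves are disjoint sets of the form

$$\{x:\ \alpha_i<x_i<\beta_i\text{ for all }i,\quad x_j<x_i\text{ whenever }j\to i\},$$

where $\to$ is an acyclic directed graph and $0\le\alpha_i<\beta_i\le1$. On such a leaf, put

$$L_i^-=\max\big(\alpha_i,\max_{j\to i}X_j\big),\qquad L_i^+=\min\big(\beta_i,\min_{i\to j}X_j\big),\qquad I_i=(L_i^-,L_i^+).$$

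Let $\mathcal G_i$ be generated by $\Lambda$ and the other scores $\mathbf X_{-i}$. Given $\mathcal G_i$, the score $X_i$ has distribution $F_{y_i}$ restricted to $I_i$. Let $M_i$ be the smallest median of this distribution. Let $\mathbf X^{(i)}$ be $\mathbf X$ with $X_i$ replaced by $M_i$. This vector is $\mathcal G_i$-measurable and lies in the same leaf as $\mathbf X$.

The next lemma limits how much the uncertainties about different scores can cancel. It adapts the Cauchy–Schwarz bound on the total influence of a monotone function [see O'Donnell and Servedio, 2007] to the dependence created by comparisons.

**Lemma 2.** *Let $g$ be bounded. Suppose that, on each leaf, $g$ is nondecreasing in each positive score and nonincreasing in each negative score. Then*

$$\sum_iE\big|g(\mathbf X)-g(\mathbf X^{(i)})\big|\le\sqrt{5n\,Eg(\mathbf X)^2}.$$

*Proof.* Put $s_i=(2y_i-1)\operatorname{sgn}(X_i-M_i)$. Then $E(s_i\mid\mathcal G_i)=0$, and monotonicity gives

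$$E\,s_ig(\mathbf X)=E\,s_i\big\{g(\mathbf X)-g(\mathbf X^{(i)})\big\}=E\big|g(\mathbf X)-g(\mathbf X^{(i)})\big|.$$

For $j\ne i$, define $s_i^{j}$ like $s_i$, but compute the interval and its median after deleting any arc between $i$ and $j$. This variable is $\mathcal G_j$-measurable, so $E\,s_i^js_j=0$. It equals $s_i$ unless $X_j$ is an endpoint of $I_i$. Almost surely, at most two indices $j$ have that property. Hence

$$\sum_{j\ne i}|E\,s_is_j|\le E\sum_{j\ne i}|s_i-s_i^j|\le4.$$

It follows that $E(\sum_is_i)^2\le5n$. Apply the Cauchy–Schwarz inequality to $E[g(\mathbf X)\sum_is_i]$. □

A comparison involves two scores, so charging it to both would lose a factor of two, and with it the correct exponent. The next lemma avoids this loss. It uses the transfer map of Stanley [1986], in the form with thresholds due to Ardila et al. [2011], and the maximum-product point used by Kahn and Kim [1995].

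**Lemma 3.** $\displaystyle\sum_iH(\Lambda\mid\mathbf X_{-i})\le H(\Lambda)+7n.$

*Proof.* Put $\xi_i=X_i-L_i^-$. For fixed $\mathbf X_{-i}$, the sections of the leaves are disjoint intervals with total length at most one. Gibbs' inequality gives

$$H(\Lambda\mid\mathbf X_{-i})\le E\log(1/|I_i|)\le E\log(1/\xi_i).\tag{6}$$

Fix a leaf $\lambda$ with probability $p_\lambda>0$ and volume $v_\lambda$. On it, $x$ is recovered from $\xi$ by the recursion

$$x_i(\xi)=\xi_i+\max\big(\alpha_i,\max_{j\to i}x_j(\xi)\big).$$

In a topological order of the graph, each coordinate is shifted by a function of earlier ones, so this map is a volume-preserving bijection. Each $x_i(\xi)$ is convex and nondecreasing in $\xi$. The leaf therefore corresponds to

$$K_\lambda=\{\xi\in(0,\infty)^n:\ x_i(\xi)<\beta_i\text{ for all }i\},$$

which is bounded, convex, closed under decreasing coordinates within $(0,\infty)^n$, and of volume $v_\lambda$.

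Let $a$ maximize $\prod_ia_i$ over the closure of $K_\lambda$. The box $\prod_i(0,a_i)$ lies in $K_\lambda$, so $\prod_ia_i\le v_\lambda$. The first-order condition for the maximum gives $\sum_i\xi_i/a_i\le n$ on $K_\lambda$. Since $\int_0^\infty t^{-1/2}e^{-t}dt<2$,

$$\int_{K_\lambda}\prod_i\xi_i^{-1/2}\,d\xi\le e^n\prod_i\int_0^\infty t^{-1/2}e^{-t/a_i}dt\le(2e)^nv_\lambda^{1/2}.$$

By (5) and the Cauchy–Schwarz inequality,

$$E\Big[p_\Lambda^{1/2}\prod_i\xi_i^{-1/2}\Big]\le(4e)^n\sum_\lambda(p_\lambda v_\lambda)^{1/2}\le(4e)^n.$$

Jensen's inequality now gives $\sum_iE\log(1/\xi_i)\le H(\Lambda)+2n\log(4e)$. As $2\log(4e)<7$, the lemma follows from (6). □

### 4.2 Proof of Theorem 1

Let $g$ be $\sqrt n(\hat A-T)$ clipped to $[-1,1]$. Since $T$ is constant on each leaf, Lemma 2 applies, with $Eg^2=d^2$. Put

$$D_i=n\,\big|\hat A(\mathbf X)-\hat A(\mathbf X^{(i)})\big|.$$

The event $\sqrt n|\hat A-T|\le1/2$ fails with probability at most $4d^2$. On this event, because $n\ge4$,

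$$|g(\mathbf X)-g(\mathbf X^{(i)})|\ge\min(D_i/\sqrt n,1/2)\ge\min(D_i,1)/\sqrt n.$$

Therefore

$$\frac1n\sum_iE\min(D_i,1)\le\sqrt5\,d+4d^2\le7d.\tag{7}$$

We next pass from $D_i$ to the influence curve. Fix $i$, and write $F=F_{1-y_i}$ and $m=n_{1-y_i}$. The $F$-values of the $m$ scores in the opposite class are i.i.d. uniform and independent of $X_i$. Define

$$\Gamma_i=\sup_J\frac{m|J|}{1+\#J},$$

where $J$ ranges over open subintervals of $(0,1)$ with an endpoint at $F(X_i)$, and $\#J$ counts the uniform values in $J$.

If $\Gamma_i>t\ge2$, then for some $j\ge0$ one of the two such intervals of length $t(j+1)/m$ contains at most $j$ values. The binomial Chernoff bound gives

$$P(\Gamma_i>t)\le2\sum_{j\ge0}e^{-t(j+1)/8},$$

so $E\Gamma_i\le C$.

Put $U_i=F(X_i)/\pi_{y_i}$ and $U_i'=F(M_i)/\pi_{y_i}$. At most $D_i/\delta_0$ scores of the opposite class lie strictly between $X_i$ and $M_i$. Since $1/(m\pi_{y_i})=\delta_0$, we get $|U_i-U_i'|\le\Gamma_i(\delta_0+D_i)$. Using $\delta_0\le\delta$ and $D_i\le1/\pi_{y_i}$,

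$$1+\frac{|U_i-U_i'|}\delta\le\frac{1+\Gamma_i}{\pi_{y_i}}\Big(1+\frac{\min(D_i,1)}\delta\Big).$$

Let $Q_i=\lfloor U_i/\delta\rfloor$. The variable $U_i'$ is $\mathcal G_i$-measurable. Lemma 1, (7) and Jensen's inequality thus give

$$\frac1n\sum_iH(Q_i\mid\mathcal G_i)\le C+2\log(1+d/\delta).$$

Since $Q_i$ is independent of $\mathbf X_{-i}$, the difference $H(Q_i)-H(Q_i\mid\mathcal G_i)$ is the mutual information of $Q_i$ and $\Lambda$ given $\mathbf X_{-i}$. It is at most $H(\Lambda\mid\mathbf X_{-i})$. The average of the $H(Q_i)$ is $H_\delta$, so

$$H_\delta-C-2\log(1+d/\delta)\le\frac1n\sum_iH(\Lambda\mid\mathbf X_{-i}).\tag{8}$$

Lemma 3 and $H(\Lambda)\le EN$ prove the first assertion.

Now suppose there are $r$ rounds, and let $q_{it}$ count the questions in round $t$ that involve $X_i$. Given $\mathbf X_{-i}$ and the earlier answers, that round has at most $1+q_{it}$ possible outcomes. Hence $H(\Lambda\mid\mathbf X_{-i})\le\sum_tE\log(1+q_{it})$. Since $\sum_{i,t}q_{it}\le2N$, the second assertion follows from (8) and Jensen's inequality.

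For a randomized procedure, apply these bounds given its random seed and average, using concavity of the logarithm and the square root. □

## 5 An estimator that attains the bound

We now describe a procedure that matches Theorem 1 without knowing $F_0$, $F_1$ or $H_\delta$. It is Quicksort with sample medians as pivots, as in Kaligosi et al. [2005], stopped early and completed by stratified sampling of pairs.

### 5.1 Construction

Fix $\delta\in(0,1]$ and put $k=\delta/\delta_0$. For a set $B$ with $a$ negatives, $b$ positives and $m=a+b$ points, estimate the number of correctly ordered pairs as follows.

1. If $\min(a,b)\le k$, call $B$ a *bucket*. If $ab=0$, return zero. Otherwise draw $m$ negative–positive pairs from $B$, uniformly with replacement. Return $ab\,\hat p_B$, where $\hat p_B$ is the fraction of them that are correctly ordered.
2. Otherwise, if $m\le256$, merge sort $B$ and return the exact count.
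3. Otherwise, let $s$ be the smallest odd integer with $s\ge\sqrt m$. Sample $s$ points without replacement, merge sort them, and take their median as pivot. Split $B$ into the points $B^-$ at or below the pivot and the points $B^+$ above it. Return the estimates for $B^-$ and $B^+$, plus the number of negatives in $B^-$ times the number of positives in $B^+$.

Let $T_\delta$ be the value returned for the whole sample, divided by $n_0n_1$.

### 5.2 Error and cost

**Theorem 2.** *Let $0<\delta\le1$.*

*(a) For every fixed list of distinct scores,*

$$ET_\delta=\hat A,\qquad E(T_\delta-\hat A)^2\le\frac{\delta^2}{4n},\qquad EN\le n\{\log(1/\delta)+C\}.$$

*If $\delta<\delta_0$, then $T_\delta=\hat A$.*

*(b) For independent scores with continuous class distributions, $EN\le n(H_\delta+C)$.*

*Proof.* Condition on the scores and pivots. Let $p_B$ be the fraction of correctly ordered pairs in bucket $B$, and let $\epsilon_{Bl}$ be the sampled indicators. Then

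$$T_\delta-\hat A=\sum_B\sum_{l=1}^{m_B}w_B(\epsilon_{Bl}-p_B),\qquad w_B=\frac{a_Bb_B}{m_Bn_0n_1}\le\frac k{n_0n_1}=\frac\delta n,\tag{9}$$

where the sum is over buckets containing both classes. There are at most $n$ terms, and they are independent and centered. This gives the mean and variance. If $\delta<\delta_0$, then $k<1$ and the sum is empty.

To bound the cost, fix the scores and charge the comparisons made at each set equally to its points. Steps 1 and 2 cost at most 8 per point. Step 3 costs at most $1+s\lceil\log s\rceil/m\le1+2m^{-1/4}$ per point.

The rank of the pivot has mean $(m+1)/2$ and variance $(m+1)(m-s)/\{4(s+2)\}\le m^{3/2}/4$. The size $m^*$ of the larger part therefore satisfies

$$m/2\le m^*<m,\qquad Em^*\le\tfrac m2(1+2m^{-1/4})\le\tfrac34m.$$

The function $G(m)=\log m-70m^{-1/4}$ is increasing and concave, so

$$G(m)-EG(m^*)\ge1-\log(1+2m^{-1/4})+70\{(4/3)^{1/4}-1\}m^{-1/4}\ge1+2m^{-1/4}.\tag{10}$$

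Call $r_i\in\{1,\dots,n\}$ *admissible* if every set of at most $r_i$ points that is consecutive in sorted order and contains $i$ has at most $k$ points of the class opposite to $i$. Put $\rho=\max(r_i,256)$. A set containing $i$ is split only if it has more than $\rho$ points. By (10) and induction on $m$, the expected total charge to $i$, starting from a set of size $m$, is at most

$$8+G(\max(m,\rho/2))-G(\rho/2).$$

Consequently, for any admissible choices,

$$EN\le\sum_i\log(n/r_i)+Cn.\tag{11}$$

We choose $r_i$ for the negatives; the positives are treated symmetrically. Partition the line into intervals $J$, containing $a_J$ negatives and $b_J$ positives. Within $J$, use every $(\lfloor k\rfloor+1)$th positive as a separator. This leaves at most $1+b_J/k$ runs, each with at most $k$ positives.

If $i$ is the $t$th of the $a$ negatives in its run, then $r_i=\min(t,a+1-t)$ is admissible. The product of these values over the run is at least $a!/2^a\ge(a/2e)^a$. The entropy of the division of $J$ into runs is at most the logarithm of their number, so

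$$\sum_{i:y_i=0}\log\frac n{r_i}\le\sum_Ja_J\Big\{\log\frac{n_0}{a_J}+\log\Big(1+\frac{b_J}k\Big)\Big\}+n_0\log\frac{2e}{\pi_0}.\tag{12}$$

For (a), use a single interval, for which $b_J/k=1/(\pi_0\delta)$. Add the corresponding bound for the positives, use $\sum_y\pi_y\log(1/\pi_y)\le1$, and apply (11).

For (b), use the level sets of $\lfloor F_1(x)/(\pi_0\delta)\rfloor$. Then $Eb_J\le n_1\pi_0\delta=k$, and $b_J$ is independent of $a_J$. By concavity of entropy and of the logarithm, the sum over $J$ in (12) has expectation at most

$$n_0\big\{H(\lfloor U/\delta\rfloor\mid Y=0)+1\big\}.$$

Adding the positives and applying (11) completes the proof. □

**Corollary 1.** *In the setting of Section 2, let $N^*(\delta)$ be the infimum of $EN$ over procedures with $E(T-\hat A)^2\le\delta^2/n$. For every $\delta\in[0,1]$,*

$$\big|N^*(\delta)/n-H_{\max(\delta,\delta_0)}\big|\le C.$$

*Now let $n\to\infty$ with $F_0$, $F_1$ and the class proportions fixed. A procedure with $EN=O(n)$ and $T-\hat A=o_P(n^{-1/2})$ exists if and only if the influence curve has a discrete distribution with finite entropy.*

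*Proof.* For $\delta\ge\delta_0$, combine Theorems 1 and 2. For $\delta<\delta_0$, apply Theorem 1 at $\delta_0$ and Theorem 2 at $\delta_0/2$, noting that $H_{\delta_0/2}\le H_{\delta_0}+1$.

If $H(U\mid Y)<\infty$, then $H_\delta$ is bounded and $\hat A$ can be computed exactly at linear expected cost. Conversely, $T-\hat A=o_P(n^{-1/2})$ means $d\to0$. With $EN=O(n)$, Theorem 1 then gives $\sup_{\delta\le1}H_\delta<\infty$. Along dyadic $\delta$, the entropies increase to $H(U\mid Y)$, which is infinite when $U$ is not discrete. □

When $D<\infty$, these results and (1) show that the best value of $nE(T-\hat A)^2$ with $c$ comparisons per observation is of order $4^{-c}$, for large $c$ and $n\to\infty$. Random pair sampling gives order $1/c$. By the second part of Theorem 1, no one-round design does better than order $1/c^2$, however its answers are processed.

## 6 Confidence intervals for cross-validated AUC

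We return to the setting of Section 3. Here $H_\delta$ and $D$ refer to the limiting score $\psi_1$ and the population class proportions.

### 6.1 An interval with a given comparison budget

Run the procedure of Section 5.1 in each fold, and let $\bar T$ be the average of the results. A fold with fewer than two members of some class may be assigned the value $1/2$; the probability of such a fold tends to zero. With the weights from (9), put

$$\hat\tau^2=\frac1{V^2}\sum_v\ \sum_{B\text{ in fold }v}m_Bw_B^2\,\hat p_B(1-\hat p_B)\ \le\ \frac{\delta^2}{4n}.$$

Draw an independent standard normal variable $\zeta$ and define

$$\hat R_\delta=\bar T+\zeta\sqrt{\delta^2/(4n)-\hat\tau^2}.$$

The added term makes the limiting Monte Carlo variance free of the data.

To estimate $\sigma^2$, take $\lceil\sqrt n\rceil$ random observations from each fold and compute the empirical influence curve within each subsample. Let $\hat\sigma^2$ be the average of the squared values. This takes $O(\sqrt n\log n)$ comparisons and no further fits.

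**Theorem 3.** *In the setting of Section 3, assume (3), that $\sigma^2>0$, and that the scores $\psi_{n,v}$ and $\psi_1$ have continuous distributions under $P_0$. For fixed $\delta\in(0,1]$, the interval*

$$\hat R_\delta\pm z\sqrt{(\hat\sigma^2+\delta^2/4)/n}$$

*covers $\tilde R$ with probability tending to $1-\alpha$. Moreover, $\hat\sigma^2\to\sigma^2$ in probability and $\limsup_nEN/n\le H_\delta+C$.*

*Proof.* Given the training sample, the Dvoretzky–Kiefer–Wolfowitz inequality shows that the subsample influence curve is uniformly within $o_P(1)$ of $IC_{\psi_{n,v}}$. The latter is bounded by $1/\min_yP_0(Y=y)$. Chebyshev's inequality and (3) give $\hat\sigma^2\to\sigma^2$.

Let $\mathcal F$ be generated by the data and pivots. Define $\tau^2$ like $\hat\tau^2$, with $p_B$ in place of $\hat p_B$. We have

$$E\big(|\hat p_B(1-\hat p_B)-p_B(1-p_B)|\ \big|\ \mathcal F\big)\le m_B^{-1/2}.$$

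Buckets with $m_B\ge\sqrt n$ therefore contribute $O_P(n^{-1/4})$ to $n|\hat\tau^2-\tau^2|$. The others have $w_B=O_P(n^{-3/2})$ uniformly, and contribute $O_P(1/n)$. Replacing $\hat\tau$ by $\tau$ thus changes $\hat R_\delta$ by $o_P(n^{-1/2})$.

Given $\mathcal F$, (9) expresses $\sqrt n(\bar T-\hat R)$ as a sum of at most $n$ independent centered terms, each bounded by $\delta/\sqrt n$. Its conditional characteristic function at $u$ is $\exp(-u^2n\tau^2/2)+O(n^{-1/2})$. After the normal term is added, this tends to the constant $\exp(-u^2\delta^2/8)$. Together with (4), this gives

$$\sqrt n(\hat R_\delta-\tilde R)\xrightarrow{d}\mathcal N(0,\sigma^2+\delta^2/4),$$

and the coverage follows.

For the cost, apply Theorem 2(b) in each fold, given its labels and its training sample. By (2) and (3), the entropy for that fold is at most $H_\delta+6$ with probability tending to one. By (1), it is always at most $\log(1+2/\delta)$. Taking expectations proves the bound. □

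If instead $\delta=\delta_n\to0$, then $\hat R_\delta-\hat R=o_P(n^{-1/2})$. By Theorem 2(a), any budget $c_nn$ with $c_n\to\infty$ therefore recovers the original interval to first order.

### 6.2 A lower bound on length

An interval need not be built by approximating $\hat R$, so Theorem 1 does not yet bound its length. We now show that any nearly shortest valid interval must approximate the empirical AUC.

Take the learner that always returns $\psi_1$. It satisfies (3), so a method intended for all such learners must handle it. Its target is $AUC(P,\psi_1)$. To exclude intervals that simply guess the answer at $P_0$, we require coverage along the usual least favorable path [van der Vaart, 1998],

$$dP_{n,t}\propto\exp\{t\,IC_{\psi_1}/(\sigma\sqrt n)\}\,dP_0,\qquad t\in\mathbb R.$$

Comparisons across folds are allowed.

**Theorem 4.** *Let $\psi_1$ have a continuous distribution and let $\sigma^2>0$. Suppose a comparison procedure reports intervals $T\pm\ell\sigma/\sqrt n$, with $\ell\ge0$ possibly random. Assume that, for all $t$ and $K$,*

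$$\liminf_nP_{n,t}\big(\text{the interval contains }AUC(P_{n,t},\psi_1)\big)\ge1-\alpha,$$

$$\limsup_n\sup_{|t|\le K}E_{n,t}N/n\le c.$$

*There is a constant $\kappa_\alpha>0$, depending only on $\alpha$, such that for every $\delta\in(0,1]$ with $H_\delta>c+C$,*

$$\sup_K\ \liminf_n\ \sup_{|t|\le K}E_{n,t}\,\ell\ \ge\ z+\frac{\kappa_\alpha\delta^2}{\max(\sigma^2,1)}.$$

*Proof.* Draw $t$ uniformly from $[-K,K]$. Expectations below include this draw. Let $\hat A$ be the empirical AUC of all $n$ observations, and put $\bar d^2=E\min\{n(T-\hat A)^2,1\}$.

Apply Theorem 1 given $t$ and the labels. The class distributions converge in total variation, uniformly over $|t|\le K$, and the class proportions converge in probability. By (2), with probability tending to one, the conditional entropy parameter is at least $H_\delta-6$ and $\delta_0\le\delta$. Averaging gives

$$c\ge H_\delta-C-2\log(1+\bar d/\delta)-o(1).$$

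If the constant in the statement is large enough, this forces

$$\liminf_n\bar d\ge\delta.\tag{13}$$

Put $A=AUC(P_0,\psi_1)$ and

$$S=\frac1{\sigma\sqrt n}\sum_iIC_{\psi_1}(W_i,Y_i),\qquad\Delta=\frac{\sqrt n(T-A)}\sigma-S.$$

The influence curve is bounded. Uniformly over $|t|\le K$, the likelihood ratio is therefore $\exp\{tS-t^2/2+o(1)\}$ with a nonrandom remainder, and $S-t$ is asymptotically standard normal under $P_{n,t}$. Differentiating the AUC along the path gives $\sqrt n\{AUC(P_{n,t},\psi_1)-A\}/\sigma\to t$, again uniformly.

By asymptotic linearity of $\hat A$ and contiguity, $\Delta=\sqrt n(T-\hat A)/\sigma+o_P(1)$. Thus (13) yields

$$\liminf_nE\min(\Delta^2,1)\ge\delta^2/\max(\sigma^2,1).\tag{14}$$

Given the full data and the seed, the posterior of $t$ is within $o(1)$ in total variation of $\mathcal N(S,1)$ truncated to $[-K,K]$. The expected mass removed by truncation tends to $P(|t+\sqrt2\,\zeta|>K)\le1/K$, where $\zeta$ is an independent standard normal. Let $\Phi$ and $\phi$ be the normal distribution function and density, and put $\gamma(\ell,\Delta)=\Phi(\Delta+\ell)-\Phi(\Delta-\ell)$. The coverage assumption and Fatou's lemma give

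$$E\gamma(\ell,\Delta)\ge1-\alpha-1/K-o(1).\tag{15}$$

We claim that, for some $\kappa_\alpha>0$ and all $\ell\ge0$ and $\Delta$,

$$\gamma(\ell,\Delta)\le1-\alpha+2\phi(z)\{\ell-z-\kappa_\alpha\min(\Delta^2,1)\}.\tag{16}$$

The function $\gamma$ is even in $\Delta$, and for $\Delta\ge0$,

$$-\partial_\Delta\gamma=2\phi(\ell)e^{-\Delta^2/2}\sinh(\ell\Delta)\ge0.$$

Also $\gamma(\ell,0)$ is strictly concave on $[0,\infty)$, with tangent $1-\alpha+2\phi(z)(\ell-z)$ at $z$. For $\ell\notin[z/2,2z]$, the gap below this tangent is bounded away from zero, which gives (16). For $\ell\in[z/2,2z]$ and $0\le\Delta\le1$, the displayed derivative is at least a positive constant times $\Delta$. Integrating it gives (16) in the remaining case.

Combining (14), (15) and (16),

$$\liminf_nE\ell\ge z+\frac{\kappa_\alpha\delta^2}{\max(\sigma^2,1)}-\frac1{2\phi(z)K}.$$

Let $K\to\infty$. □

For this learner, the interval of Theorem 3 meets the conditions of Theorem 4 with $c=H_\delta+C$. Its coverage under $P_{n,t}$ follows from Le Cam's third lemma and contiguity, and its cost follows from (2). The two theorems can therefore be compared directly.

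**Corollary 2.** *Under the assumptions of Theorem 3, suppose $D<\infty$. There are positive constants $\kappa_1,\kappa_2$, depending on $P_0$, $\psi_1$ and $\alpha$, such that the following holds for all large $c$. With asymptotically at most $c$ expected comparisons per observation, Theorem 3 gives an interval whose limiting length is at most $1+\kappa_24^{-c}$ times that of the original. In the sense of Theorem 4, no valid interval with this budget achieves a ratio below $1+\kappa_14^{-c}$.*

*Proof.* Use (1), taking $\delta=2^{C-c}$ in Theorem 3 and $\delta=2^{-c-D-C}$ in Theorem 4, with $C$ sufficiently large. □

## 7 Generalization to pooled repeated measures data

LeDell et al. [2012] also treat independent subjects who each contribute several measurements, all kept in one fold. Theorem 2(a) holds for every list of distinct scores, so it applies whatever the dependence within subjects.

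Suppose fold $v$ contains $m_v$ measurements with distinct scores, at least two in each class. Its pooled AUC can be estimated without bias, and with mean squared error at most $\delta^2/(4m_v)$, using $m_v\{\log(1/\delta)+C\}$ expected comparisons. If each of the $n$ subjects has at least one measurement, the average over folds is within $O_P(\delta/\sqrt n)$ of the pooled cross-validated AUC. For $\delta_n\to0$, it therefore has the limit law given in Theorem 3 of that paper, under the conditions stated there.

Independent measurements with $F_0=F_1$ are a special case. By Theorem 1 and (1), this worst-case cost is optimal up to $O(m_v)$ whenever $\delta$ is at least the resolution of the fold. We do not claim an entropy formula for each dependent distribution.

## 8 Summary

For independent, continuously distributed scores, the entropy of the rounded influence curve gives the number of comparisons per observation needed to approximate the empirical AUC, up to an absolute additive constant. This holds for all class proportions and at every precision down to exact computation. When the class distributions have finite divergences, no procedure with a linear comparison budget matches the length of the influence curve interval while remaining locally valid. The unavoidable relative excess is of order $4^{-c}$ at $c$ comparisons per observation, and a stopped Quicksort attains it.

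These bounds count comparisons. They do not count model fitting, and they do not bound running time on a machine that extracts many bits of a score in one operation. We have not optimized the additive constant, and its best value remains open.
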